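\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}{\mathbf}
\newcommand{\Lap}{\boldsymbol{\mathcal{L}}}
\newcommand{\Lbar}{\overline{\Lap}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\del}{\boldsymbol{\delta}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The mean Laplacian spectrum determines the worst-case error of distributed stochastic gradient over i.i.d.\ undirected networks, up to the condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
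We give a finite-time formula for the worst-case mean square error, averaged over the nodes, of the consensus+innovations stochastic gradient method with step-size of order $1/k$. The costs are smooth and strongly convex with condition number $\kappa$, and the gradient noises are uncorrelated across nodes. The network is an i.i.d.\ sequence of undirected graphs whose links may be arbitrarily dependent. It enters the formula only through the eigenvalues of the mean Laplacian. Heterogeneity of the costs enters only through the eigenvalues of one Gram matrix. The formula is an upper bound at every iteration. After an initial period that does not depend on the network, it is also a lower bound: within a factor $\kappa$ for every network law, and with no loss in $\kappa$ when the mean network is vertex transitive. All other constants depend only on the normalized step-size gain. In this sense a random network is equivalent to its static mean. For isotropic heterogeneity, we deduce a necessary and sufficient condition for the $O(1/k)$ rate to hold uniformly in the network size. On $d$-dimensional tori with failing links and consensus weights of order $k^{-\nu}$, the condition is $d\ge 2/(1-\nu)$ for $\nu<1/2$, and $d\geq5$ for $\nu=1/2$.
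\end{abstract}

\section{Introduction}

Distributed stochastic gradient methods are a basic tool for estimation and learning in networks, e.g., \cite{KM,KLBJS}. In sensor networks the nodes are numerous, their data differ, and their links fail at random, often several at a time.

Jakoveti\'c, Bajovi\'c, Sahu and Kar \cite{JBSK} proved that, for smooth strongly convex costs, the standard method has mean square error (MSE) $O(1/k)$ over every independent identically distributed (i.i.d.) network that is connected on average. The network is hidden in the constant of this bound. Their simulations suggested that its influence is mild, and that the method is close to a centralized one. In this paper we determine that influence. We ask which statistics of the random network matter, how large the error is at a given iteration, and when the $O(1/k)$ rate survives as the network grows.

Our main contribution is the following formula. Apart from a rapidly decaying initial term, the worst-case MSE at iteration $k$, averaged over the $N$ nodes, is governed by
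\begin{equation}\label{eq:intro}
\frac{\sigma^2}{N\mu^2t}+\frac1{N\mu^2}\sum_{j=2}^N
\frac{1}{1+t\beta_k\lambda_j/\kappa}\left(\frac{\sigma^2}{t}+\frac{\gamma_j}{1+t\beta_k\lambda_j}\right),
\qquad t=k+k_0 .
\end{equation}
Here $\mu$ is the strong convexity modulus, $\kappa$ the condition number, $\beta_k$ the consensus weight, and $k_0$ an offset in the step-size. The noises have variance parameter $\sigma^2$ and are uncorrelated across nodes. The $\lambda_j$ are the eigenvalues of the \emph{mean} Laplacian, in increasing order. The $\gamma_j$ are the eigenvalues of the Gram matrix of the local gradients at the solution, in decreasing order.

We show that \eqref{eq:intro} is an upper bound for every i.i.d.\ undirected network. For $k\ge k_0$ it is also a lower bound within a factor $\kappa$, and this factor disappears when the mean network is vertex transitive. The other constants depend only on the normalized step-size gain. Hence the dependence among links, and indeed the randomness of the network altogether, changes the worst-case error by a factor that is bounded uniformly in $N$ and $k$.

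Two threads of earlier work are relevant. The first concerns random networks. Methods with exact gradients are studied in \cite{LO,JXM}, and a central limit theorem for a fixed network law is proved in \cite{BFH}. Reference \cite{KLBJS} gives finite-time bounds, in which the network is summarized by one contraction factor, essentially $\beta_k\lambda_2$. Its network terms have the form that \eqref{eq:intro} yields when every $\lambda_j$ is replaced by $\lambda_2$. For pure averaging by random pairwise exchanges, \cite{BBG,QS} give polynomial bounds under spectral dimension or Nash inequality hypotheses.

The second thread gives finer results for a fixed mixing matrix. Reference \cite{POP} finds the transient time in the worst case over networks with a given spectral gap. Reference \cite{NXTC} studies how the gradients align with the eigenvectors of the network. References \cite{VHJ,TKS} give upper bounds that involve the whole spectrum, and \cite{VMD} expands the stationary bias and variance for small constant step-sizes. The closest of these to our analysis is \cite{VHJ}, whose authors point out that their proofs cover only static topologies. With respect to these works, we treat all i.i.d.\ undirected networks, and we prove lower bounds for each network separately. We are not aware of an earlier two-sided bound of the form \eqref{eq:intro}, even for static networks.

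\textbf{Paper organization}. Section~2 gives the model and the method. Section~3 states and proves the results. Section~4 works out examples, and Section~5 concludes.

\textbf{Notation}. Vectors $\mb x_i\in\R^m$ held by the nodes are stacked as the rows of an $N\times m$ matrix $\mb x$. We write $\mb x^j$ for its $j$-th column. The symbols $\ip\cdot\cdot$ and $\|\cdot\|$ denote the Euclidean (Frobenius) inner product and norm. Further, $\mb 1$ is the all-ones vector, $\mb J=\mb 1\mb 1^\top/N$, and $\preceq$ is the semidefinite order. The letters $c$ and $C$ denote positive constants that may change from line to line and \emph{depend only on the gain $a$} in \eqref{eq:steps}.

\section{Model and algorithm}

\subsection{Optimization and network models}

A network of $N\geq2$ nodes minimizes $\sum_{i=1}^Nf_i$, where node $i$ has access to $f_i:\R^m\to\R$.

\begin{assumption}\label{as:f}
Each $f_i$ is twice continuously differentiable, with $\mu\mb I\preceq\nabla^2f_i\preceq L\mb I$ for some $0<\mu\le L$. We put $\kappa=L/\mu$.
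\end{assumption}

Let $x^\star$ be the minimizer, and let $\mb x^\star$ be the matrix with all rows equal to $x^\star$. Put $F(\mb x)=\sum_if_i(\mb x_i)$. By integrating the Hessian along a segment,
\begin{equation}\label{eq:mvt}
\nabla F(\mb x)-\nabla F(\mb x')=\mb H(\mb x-\mb x'),\qquad \mu\mb I\preceq\mb H\preceq L\mb I,
\end{equation}
where $\mb H$ is a self-adjoint operator on $\R^{N\times m}$ that depends on $\mb x$ and $\mb x'$.

The costs and the initial points may be deterministic, or drawn at random before the run. Let $\mathcal F_k$ be the sigma algebra generated by them and by the graphs and noises before iteration $k$. At iteration $k$ the nodes communicate over an undirected graph with nonnegative link weights and Laplacian $\Lap(k)$.

\begin{assumption}\label{as:net}
The matrices $\Lap(k)$ are identically distributed and bounded, and $\Lap(k)$ is independent of $\mathcal F_k$.
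\end{assumption}

Let $0=\lambda_1\le\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $\Lbar=\E\Lap(k)$. We assume nothing about the dependence among links, and we do not need $\lambda_2>0$. The mean network is \emph{vertex transitive} if the permutations of the nodes that preserve $\Lbar$ act transitively. This is a condition on $\Lbar$ alone.

\subsection{Gradient noise model and the algorithm}

We analyze the method of \cite{JBSK}:
\begin{equation}\label{eq:alg}
\mb x(k+1)=\mb W_k\mb x(k)-\alpha_k\big(\nabla F(\mb x(k))+\mb v(k)\big),\qquad \mb W_k=\mb I-\beta_k\Lap(k).
\end{equation}

\begin{assumption}\label{as:noise}
Conditionally on $\mathcal F_k$ and $\Lap(k)$, the noises satisfy
\[
\E\,\mb v_i(k)=0,\qquad \E\ip{\mb v_i(k)}{\mb v_l(k)}=0\ \ (i\ne l),\qquad
\E\|\mb v_i(k)\|^2\le\sigma^2+c_v\|\mb x_i(k)-x^\star\|^2 .
\]
\end{assumption}

As in \cite{JBSK}, the noise may be unbounded and may grow with the iterate. The absence of correlation across nodes is an additional requirement. Without it, cooperation need not reduce the noise at all. With $t_k=k+k_0$, the step-sizes and weights are
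\begin{equation}\label{eq:steps}
\alpha_k=\frac a{\mu t_k},\qquad \beta_k=\beta_0\Big(\frac{k_0}{t_k}\Big)^{\nu},\qquad
a\ge3,\quad \nu\in[0,1],\quad k_0\ge16a\Big(\kappa+\frac{c_v}{\mu^2}\Big),
\end{equation}
where $\beta_0>0$ is such that $\beta_0\Lap(k)\preceq\mb I/2$ almost surely. For unweighted graphs, it suffices that $1/\beta_0$ be at least four times the maximal degree. These choices, in force throughout, give
\begin{equation}\label{eq:small}
\tfrac12\mb I\preceq\mb W_k\preceq\mb I,\qquad \alpha_kL\le\tfrac1{16},\qquad \alpha_kc_v\le\tfrac\mu{16},\qquad
c_v\sum_{k\geq0}\alpha_k^2\le\tfrac a8 .
\end{equation}

\subsection{A machine learning motivation}

When $f_i$ is the risk on the data of node $i$, the gradient $\mb g_i=\nabla f_i(x^\star)$ describes how these data differ from the rest. Define the Gram matrix
\[
\Gam=\E[\mb g\mb g^\top],\qquad \Gam_{il}=\E\ip{\mb g_i}{\mb g_l}.
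\]
Since $\sum_i\mb g_i=0$, we have $\Gam\mb 1=0$. We say that the costs have \emph{heterogeneity profile} $\gamma_2\ge\dots\ge\gamma_N\ge0$ if these numbers bound, term by term, the decreasingly ordered eigenvalues of $\Gam$ on $\mb 1^\perp$. We set $\gamma_1=0$.

The usual measure of heterogeneity is $\zeta^2=\tr\Gam/N$, and the profile refines it. If the nodes form two regions with one cost each, then $\Gam$ has rank at most one, and we can take $\gamma_2=N\zeta^2$ and $\gamma_j=0$ for $j>2$. If $N$ arbitrary costs are assigned to the nodes by a uniformly random permutation, then $\Gam=\frac N{N-1}\zeta^2(\mb I-\mb J)$, so the profile is constant. We call a constant profile \emph{isotropic}. It describes devices that are deployed without regard to their data.

\section{Performance Analysis}

\subsection{Statement of main results and auxiliary lemmas}

Let $\mathrm{MSE}(k)=\frac1N\E\|\mb x(k)-\mb x^\star\|^2$. Fix the network law, the schedule \eqref{eq:steps}, the numbers $\mu,L,\sigma,c_v,D$, and a profile $(\gamma_j)$. For each $k$, the \emph{worst-case error} $\mathcal R(k)$ is the supremum of $\mathrm{MSE}(k)$ over all dimensions $m$, costs, noises and initial points that satisfy Assumptions 1--3, have profile $(\gamma_j)$, and have $\mathrm{MSE}(0)\le D^2$. Put $u_j(k)=t_k\beta_k\lambda_j$ and
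\begin{equation}\label{eq:Phi}
\Phi_\kappa(k)=D^2\Big(\frac{k_0}{t_k}\Big)^{2a}+\frac1{N\mu^2}\sum_{j=1}^N
\frac1{1+u_j(k)/\kappa}\left(\frac{\sigma^2}{t_k}+\frac{\gamma_j}{1+u_j(k)}\right).
\end{equation}
Let $\Phi_1(k)$ be the same expression with $\kappa$ replaced by $1$ and the schedule unchanged. Then $\Phi_1\le\Phi_\kappa\le\kappa\Phi_1$.

\begin{Theorem}\label{thm}
Consider algorithm \eqref{eq:alg} with schedule \eqref{eq:steps}, under Assumptions 1--3. There are constants $c,C>0$, depending only on $a$, such that:
\begin{enumerate}
\item[(a)] for every network law and all $k\ge0$, $\ \mathcal R(k)\le C\,\Phi_\kappa(k)$;
\item[(b)] for every network law and all $k\ge k_0$, $\ \mathcal R(k)\ge c\,\Phi_1(k)\ge c\,\Phi_\kappa(k)/\kappa$;
\item[(c)] if the mean network is vertex transitive, then for all $k\ge k_0$, $\ \mathcal R(k)\ge c\,\Phi_\kappa(k)$.
\end{enumerate}
\end{Theorem}

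The term $j=1$ in \eqref{eq:Phi} is the centralized error $\sigma^2/(N\mu^2t_k)$. Every other mode contributes a comparable amount of noise until $u_j$ exceeds $\kappa$. The heterogeneity in mode $j$ passes through three regimes: its weight is of order $1$ for $u_j\le1$, of order $1/u_j$ for $1\le u_j\le\kappa$, and of order $\kappa/u_j^2$ afterwards. The condition on $k_0$ does not involve the network, so the theorem also describes the iterations before the network has mixed.

The following corollary is immediate, because $\Phi_\kappa$ depends on the network only through the $\lambda_j$.

\begin{Corollary}\label{cor:mean}
In the setting of Theorem~\ref{thm}, let $\overline{\mathcal R}(k)$ be the worst-case error over the static network $\Lap(k)\equiv\Lbar$. For all $k\ge k_0$,
\[
\frac c\kappa\,\overline{\mathcal R}(k)\le\mathcal R(k)\le C\kappa\,\overline{\mathcal R}(k).
\]
If the mean network is vertex transitive, both factors $\kappa$ can be dropped.
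\end{Corollary}

The second corollary says when the constant in the $O(1/k)$ rate is independent of the network size.

\begin{Corollary}\label{cor:size}
In the setting of Theorem~\ref{thm}, consider a family of network laws of arbitrary sizes. Let the schedule and $\mu,L,\sigma,c_v,D$ be common to the family, and let $\gamma_j=\gamma$ for $j\ge2$, with a common $\gamma>0$. Put $n(x)=\frac1N\#\{j\ge2:\lambda_j\le x\}$. Then $\mathcal R(k)=O(1/k)$ holds uniformly over the family
\begin{enumerate}
\item[(i)] for $\nu<1/2$, if and only if $n(x)/x^{1/(1-\nu)}$ is bounded over the family and over $x>0$;
\item[(ii)] for $\nu=1/2$, if and only if $\frac1N\sum_{j\ge2}\lambda_j^{-2}$ is bounded over the family;
\item[(iii)] for $\nu>1/2$, never.
\end{enumerate}
\end{Corollary}

\textbf{Proof strategy and auxiliary lemmas}. A random Laplacian moves error between the eigenvectors of $\Lbar$, so the modes cannot be followed separately. We follow instead the sums of the largest eigenvalues of second moment matrices. These sums are dominated by scalar recursions that involve only the $\lambda_j$. We use this to bound the effect of heterogeneity (Subsection~3.2) and of noise (Subsection~3.3). The lower bounds rest on a quadratic test problem (Subsection~3.4). For part (c), we couple that problem to one more coordinate, which turns disagreement between nodes into a common bias (Subsection~3.5).

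Write $\rho_k=1-\alpha_k\mu$ and
\[
S_j(k)=\frac{\sigma^2}{\mu^2t_k\,(1+u_j(k)/\kappa)},\qquad
G_j(k)=\frac{\gamma_j}{\mu^2(1+u_j(k))(1+u_j(k)/\kappa)} .
\]
With $S=\sum_jS_j$ and $G=\sum_jG_j$, we have $N\Phi_\kappa(k)=ND^2(k_0/t_k)^{2a}+S(k)+G(k)$. Let $0\le s\le k$. The inequalities $e^{-x-x^2}\le1-x\le e^{-x}$, valid on $[0,1/2]$, give
\begin{equation}\label{eq:rho}
c\,(t_s/t_k)^a\le\prod_{l=s}^{k-1}\rho_l\le(t_s/t_k)^a .
\end{equation}
Since $\nu\in[0,1]$, we also have
\begin{equation}\label{eq:slow}
\frac{t_s}{t_k}u_j(k)\le u_j(s)\le u_j(k),\qquad
S(s)\le\Big(\frac{t_k}{t_s}\Big)^2S(k),\qquad G(s)\le\Big(\frac{t_k}{t_s}\Big)^2G(k).
\end{equation}

Let $\mb X$ be an $n\times n$ matrix and let $x_1\ge\dots\ge x_n\ge0$. We write $\mb X\prec_w(x_j)$ if, for every $r$, the sum of the $r$ largest singular values of $\mb X$ is at most $x_1+\dots+x_r$. The classical inequalities of Ky Fan and Horn \cite{Bh}, with summation by parts, show that $\mb X\prec_w(x_j)$ and $\mb Y\prec_w(y_j)$ imply
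\begin{equation}\label{eq:rules}
\mb X+\mb Y\prec_w(x_j+y_j),\qquad \mb X\mb Y\prec_w(x_jy_j),\qquad |\tr\mb X|\le\sum_jx_j .
\end{equation}
The next lemma is a form of a majorization theorem of Bapat and Sunder \cite{BS}. We include a proof.

\begin{Lemma}\label{lem:maj}
Let $\mb A$ be a bounded random symmetric matrix with $\E\mb A^2\prec_w(w_j)$. Let $\mb X\succeq0$ be deterministic, with $\mb X\prec_w(x_j)$. Then $\E[\mb A\mb X\mb A]\prec_w(w_jx_j)$.
\end{Lemma}

\begin{proof}
Let $\mb P,\mb Q$ be orthogonal projections of ranks $r,s$. The number $\tr(\mb P\mb A\mb Q\mb A)$ is at most $\tr(\mb P\mb A^2)$ and at most $\tr(\mb Q\mb A^2)$. By Ky Fan's maximum principle, its expectation is at most $\sum_{j\le\min(r,s)}w_j$. Let $\xi_1\ge\dots\ge\xi_n$ be the eigenvalues of $\mb X$, and put $\xi_{n+1}=0$. Then $\mb X=\sum_s(\xi_s-\xi_{s+1})\mb Q_s$, with $\mb Q_s$ an orthogonal projection of rank $s$. Hence
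\[
\tr\big(\mb P\,\E[\mb A\mb X\mb A]\big)\le\sum_s(\xi_s-\xi_{s+1})\sum_{j\le\min(r,s)}w_j=\sum_{j\le r}w_j\xi_j\le\sum_{j\le r}w_jx_j ,
\]
where the last step is summation by parts. It remains to maximize over $\mb P$.
\end{proof}

To illustrate the lemma, let $0\preceq\mb A_l\preceq\mb I$ be i.i.d.\ with mean $\overline{\mb A}$. Then $\E\mb A_l^2\preceq\overline{\mb A}$, so Jensen's inequality and induction give
\[
\tr\overline{\mb A}^{\,2k}\le\E\|\mb A_k\cdots\mb A_1\|^2\le\tr\overline{\mb A}^{\,k}.
\]
Below, $\prec_w$ is applied to matrices restricted to $\mb 1^\perp$, and the index runs over $j=2,\dots,N$.

\subsection{Heterogeneity bounds}

Define a linear process, driven by the same graphs as \eqref{eq:alg} and damped with the largest curvature $L$:
\[
\mb z(k+1)=(\mb W_k-\alpha_kL\mb I)\mb z(k)-\alpha_k\mb g,\qquad\mb z(0)=0 .
\]
Its columns lie in $\mb 1^\perp$. Let $\mb Z_k=\E[\mb z(k)\mb z(k)^\top]$.

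\begin{Lemma}\label{lem:z}
For all $k$, $\ \mb Z_k\prec_w\big(16a^2\gamma_j\,\mu^{-2}(\kappa+u_j(k))^{-2}\big)$.
\end{Lemma}

\begin{proof}
Put $\mb A_k=\mb W_k-\alpha_kL\mb I$, $\overline{\mb A}_k=\E\mb A_k$, and $\omega_j(k)=\alpha_kL+\beta_k\lambda_j/2$. By \eqref{eq:small}, $0\preceq\mb A_k\preceq(1-\alpha_kL)\mb I$, so $\E\mb A_k^2\preceq(1-\alpha_kL)\overline{\mb A}_k$. Since $(1-\alpha_kL)(1-\alpha_kL-\beta_k\lambda_j)\le(1-\omega_j(k))^2$, we get
\[
\overline{\mb A}_k\prec_w\big(1-\omega_j(k)\big),\qquad \E\mb A_k^2\prec_w\big((1-\omega_j(k))^2\big).
\]
Let $\mb C_k=\E[\mb z(k)\mb g^\top]$. As $\mb A_k$ is independent of $\mathcal F_k$,
\[
\mb C_{k+1}=\overline{\mb A}_k\mb C_k-\alpha_k\Gam,\qquad
\mb Z_{k+1}=\E[\mb A_k\mb Z_k\mb A_k]-\alpha_k\big(\overline{\mb A}_k\mb C_k+\mb C_k^\top\overline{\mb A}_k\big)+\alpha_k^2\Gam .
\]
Define $h_j(0)=0$ and $h_j(k+1)=(1-\omega_j(k))h_j(k)+\alpha_k$. These numbers are nonnegative and nonincreasing in $j$. By induction, Lemma~\ref{lem:maj} and \eqref{eq:rules} give
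\[
\mb C_k\prec_w\big(\gamma_jh_j(k)\big),\qquad\mb Z_k\prec_w\big(\gamma_jh_j(k)^2\big).
\]
It remains to bound $h_j$. Let $\bar h_j(k)=\alpha_k/\omega_j(k)=a/\big(\mu(a\kappa+u_j(k)/2)\big)$. By \eqref{eq:slow} and $\omega_j(k)\ge2/t_k$,
\[
\bar h_j(k+1)\ge(1-1/t_k)\,\bar h_j(k)\ge(1-\omega_j(k)/2)\,\bar h_j(k).
\]
Thus $h_j(k)\le2\bar h_j(k)$ implies $h_j(k+1)\le(2-\omega_j(k))\bar h_j(k)\le2\bar h_j(k+1)$. Hence $h_j(k)\le2\bar h_j(k)\le4a/\big(\mu(\kappa+u_j(k))\big)$ for all $k$.
\end{proof}

Let $\mb x'(k)$ be the trajectory of \eqref{eq:alg} with the same costs, graphs and initial point, but with no noise.

\begin{Lemma}\label{lem:het}
For all $k$, $\ \E\|\mb x'(k)-\mb x^\star\|^2\le2ND^2(k_0/t_k)^{2a}+C\,G(k)$.
\end{Lemma}

\begin{proof}
Let $\mb x^\circ(k)$ be the noiseless trajectory started at $\mb x^\star$. By \eqref{eq:mvt} and \eqref{eq:small}, step $k$ multiplies $\mb x'-\mb x^\circ$ by a self-adjoint operator with spectrum in $[0,\rho_k]$. So $\E\|\mb x'(k)-\mb x^\circ(k)\|^2\le ND^2(k_0/t_k)^{2a}$, by \eqref{eq:rho}. Lemma~\ref{lem:z} gives $\E\|\mb z(k)\|^2\le CG(k)$. It therefore suffices to show that $\del(k)=\mb x^\circ(k)-\mb x^\star-\mb z(k)$ satisfies $\E\|\del(k)\|^2\le CG(k)$.

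We drop the index $k$ on the right-hand sides below. Apply \eqref{eq:mvt} to $\mb x^\circ(k)$ and $\mb x^\star$. The resulting $\mb H$ is $\mathcal F_k$-measurable, and
\[
\del(k+1)=\del-\beta\Lap\del-\alpha\boldsymbol\psi,\qquad \boldsymbol\psi=\mb H\del+\mb H\mb z-L\mb z .
\]
Since $2\beta^2\Lap^2\preceq\beta\Lap$,
\[
\E[\|\del(k+1)\|^2\,|\,\mathcal F_k]\le\|\del\|^2-\beta\ip\del{\Lbar\del}-2\alpha\ip\del{\boldsymbol\psi}+2\alpha^2\|\boldsymbol\psi\|^2 .
\]
Put $\mb U=\beta\Lbar+\frac12\alpha\mu\mb I$. Young's inequality and $\alpha L\le1/16$ give
\begin{align*}
-2\ip\del{\mb H\mb z}&\le\tfrac14\ip\del{\mb H\del}+4L\|\mb z\|^2,\\
2\alpha\|\boldsymbol\psi\|^2&\le4\alpha L\ip\del{\mb H\del}+4\alpha L^2\|\mb z\|^2\le\tfrac14\ip\del{\mb H\del}+L\|\mb z\|^2,\\
2\alpha L\ip\del{\mb z}&\le\ip\del{\mb U\del}+\alpha^2L^2\ip{\mb z}{\mb U^{-1}\mb z}.
\end{align*}
Combining these with $\mb H\succeq\mu\mb I$, we obtain
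\[
\E\|\del(k+1)\|^2\le\rho_k\,\E\|\del(k)\|^2+\tr(\mb B_k\mb Z_k),\qquad\mb B_k=5\alpha L\mb I+\alpha^2L^2\mb U^{-1}.
\]
The eigenvalues of $\mb B_k$ are nonincreasing in $j$ and equal
\[
\frac{a\kappa}{t_k}\Big(5+\frac{a\kappa}{u_j(k)+a/2}\Big)\le\frac{C\kappa}{t_k}\cdot\frac{\kappa+u_j(k)}{1+u_j(k)} .
\]
By Lemma~\ref{lem:z} and \eqref{eq:rules}, $\tr(\mb B_k\mb Z_k)\le CG(k)/t_k$. Finally, $\del(0)=0$, so \eqref{eq:rho}, \eqref{eq:slow} and $a\ge3$ yield
\[
\E\|\del(k)\|^2\le C\sum_{s<k}\Big(\frac{t_s}{t_k}\Big)^a\frac1{t_s}\Big(\frac{t_k}{t_s}\Big)^2G(k)\le CG(k).\qedhere
\]
\end{proof}

\subsection{Noise bounds}

We next bound $\mb d(k)=\mb x(k)-\mb x'(k)$. Following an idea used for static networks in \cite{VHJ}, we measure it in a norm that averages over neighborhoods. Here the norm is built backwards from the final iteration, using the law of the network.

\begin{Lemma}\label{lem:noise}
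For all $k$, $\ \E\|\mb d(k)\|^2\le CN\Phi_\kappa(k)$.
\end{Lemma}

\begin{proof}
Fix $k$. Put $\mb V_s=\mb I-\beta_s\Lap(s)/\rho_s$ and $\eta_s=3\alpha_sL\le3/16$. Then $0\preceq\mb V_s\preceq\mb I$ and $\E\mb V_s^2\preceq\mb I-\beta_s\Lbar$. Define deterministic matrices by
\[
\mb M_k=\mb I,\qquad\mb T_s=\E[\mb V_s\mb M_{s+1}\mb V_s],\qquad\mb M_s=\mb T_s+\eta_s(\mb I-\mb T_s),\qquad s=k-1,\dots,0 .
\]
All of them lie between $0$ and $\mb I$, and all of them fix $\mb 1$.

\emph{One step.} By \eqref{eq:mvt},
\[
\mb d(s+1)=\rho_s\mb V_s\mb d(s)-\alpha_s\mb K_s\mb d(s)-\alpha_s\mb v(s),
\]
where $\mb K_s=\mb H-\mu\mb I$ is $\mathcal F_s$-measurable and $0\preceq\mb K_s\preceq L\mb I$. Drop the index $s$, write $\mb M^+=\mb M_{s+1}$, and let
\[
\mb r=\mb d-\mb M^+\mb V\mb d=(\mb I-\mb V)\mb d+(\mb I-\mb M^+)\mb V\mb d .
\]
Since $(\mb I-\mb V)^2\preceq\mb I-\mb V^2$ and $(\mb I-\mb M^+)^2\preceq\mb I-\mb M^+$, we have $\|\mb r\|^2\le2\ip{\mb d}{(\mb I-\mb V\mb M^+\mb V)\mb d}$. For $\mb e=\rho\mb V\mb d-\alpha\mb K\mb d$,
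\begin{align*}
\ip{\mb e}{\mb M^+\mb e}&\le\rho^2\ip{\mb d}{\mb V\mb M^+\mb V\mb d}-2\rho\alpha\ip{\mb d-\mb r}{\mb K\mb d}+\alpha^2L\ip{\mb d}{\mb K\mb d}\\
&\le\rho^2\ip{\mb d}{\mb V\mb M^+\mb V\mb d}+\alpha L\|\mb r\|^2 .
\end{align*}
The second line uses $2\ip{\mb r}{\mb K\mb d}\le\ip{\mb d}{\mb K\mb d}+L\|\mb r\|^2$ and $\alpha L\le\rho\le1$. By Assumption~\ref{as:noise}, the cross term between $\mb e$ and $\mb v$ has mean zero, and
\[
\E[\ip{\mb v}{\mb M^+\mb v}\,|\,\mathcal F_s]\le\sigma^2\tr\mb M^++2c_v\|\mb d\|^2+2c_v\|\mb x'-\mb x^\star\|^2 .
\]
Put $\tilde\rho=\rho^2+2\alpha^2c_v$. After conditioning on $\mathcal F_s$, the terms that are quadratic in $\mb d$ sum to at most
\[
\tilde\rho\,\ip{\mb d}{\mb T\mb d}+(2\alpha L+2\alpha^2c_v)\ip{\mb d}{(\mb I-\mb T)\mb d}\le\tilde\rho\,\ip{\mb d}{\mb M_s\mb d},
\]
because $2\alpha L+2\alpha^2c_v\le\frac{17}8\alpha L\le\rho^2\eta$ by \eqref{eq:small}. Hence $E_s=\E\ip{\mb d(s)}{\mb M_s\mb d(s)}$ satisfies
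\[
E_{s+1}\le\tilde\rho_sE_s+\alpha_s^2\sigma^2\tr\mb M_{s+1}+2\alpha_s^2c_v\,\E\|\mb x'(s)-\mb x^\star\|^2 .
\]
We have $E_0=0$ and $E_k=\E\|\mb d(k)\|^2$. Also $\prod_{l=s+1}^{k-1}\tilde\rho_l\le C(t_s/t_k)^{2a}$, by \eqref{eq:small} and \eqref{eq:rho}. We bound the last term of the recursion using Lemma~\ref{lem:het}, \eqref{eq:slow} and $c_v\sum_s\alpha_s^2\le a/8$. This gives
\begin{equation}\label{eq:unroll}
\E\|\mb d(k)\|^2\le C\sigma^2\sum_{s<k}\Big(\frac{t_s}{t_k}\Big)^{2a}\alpha_s^2\tr\mb M_{s+1}+CND^2\Big(\frac{k_0}{t_k}\Big)^{2a}+CG(k).
\end{equation}

\emph{The traces.} For $j=1,\dots,N$, define
\[
\chi_j(k)=1,\qquad\chi_j(s)=(1-\eta_s)(1-\beta_s\lambda_j)\chi_j(s+1)+\eta_s .
\]
By Lemma~\ref{lem:maj} and backward induction, $\mb M_s\prec_w(\chi_j(s))$ on $\mb 1^\perp$. Since $\chi_1\equiv1$, we get $\tr\mb M_s\le\sum_{j=1}^N\chi_j(s)$. The fixed point of step $s$ of the scalar recursion is
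\[
\bar\chi_j(s)=\frac{3a\kappa}{3a\kappa+(1-\eta_s)u_j(s)}\le\frac{t_k}{t_s}\cdot\frac C{1+u_j(k)/\kappa},
\]
and it is nonincreasing in $s$. As $\beta_s\ge\beta_k$, backward induction gives $\chi_j(s)\le(1-\beta_k\lambda_j)^{k-s}+\bar\chi_j(s)$. Therefore
\[
\sigma^2\sum_{s<k}\Big(\frac{t_s}{t_k}\Big)^{2a}\alpha_s^2\chi_j(s+1)
\le\frac{C\sigma^2}{\mu^2t_k^2}\sum_{s<k}\Big[(1-\beta_k\lambda_j)^{k-1-s}+\frac1{1+u_j(k)/\kappa}\Big]\le CS_j(k),
\]
since the geometric sum is at most $2t_k/(1+u_j(k))$. Sum over $j$ and substitute in \eqref{eq:unroll}.
\end{proof}

\subsection{A quadratic test problem}

Let $\mb q_1=\mb 1/\sqrt N,\mb q_2,\dots,\mb q_N$ be orthonormal eigenvectors of $\Lbar$ for $\lambda_1,\dots,\lambda_N$, with entries $q_j(i)$. Given $\kappa_1',\dots,\kappa_N'\in[1,\kappa]$, consider the costs
\begin{equation}\label{eq:quad}
\hat f_i(y)=\sum_{j=1}^N\Big(\frac{\mu\kappa_j'}2y_j^2+\sqrt{\gamma_j}\,q_j(i)\,y_j\Big),\qquad y\in\R^N .
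\end{equation}
Their sum is minimized at $0$, and $\Gam=\sum_j\gamma_j\mb q_j\mb q_j^\top$. Let the noise be zero except in the first coordinate. There, let it be $\mathcal N(0,\sigma^2)$, independent across nodes and time and independent of the graphs. Let $\hat{\mb y}(s)$ be the trajectory of \eqref{eq:alg} started at $0$.

\begin{Lemma}\label{lem:test}
For $s\ge k_0/2$, every node $i$, and $j\ge2$,
\[
\big(\E\,\hat y_{ij}(s)\big)^2\ge\frac{c\,\gamma_j\,q_j(i)^2}{\mu^2(\kappa_j'+u_j(s))^2},\qquad
\big(\E|\hat y_{i1}(s)|\big)^2\ge\frac{c\,\sigma^2}{\mu^2t_s}\sum_{n=1}^N\frac{q_n(i)^2}{\kappa_1'+u_n(s)} .
\]
\end{Lemma}

\begin{proof}
For $\kappa'\in[1,\kappa]$, $1\le j\le N$ and $l<s$, put
\[
\pi_l(\kappa',j)=\prod_{r=l+1}^{s-1}(1-\alpha_r\mu\kappa'-\beta_r\lambda_j).
\]
Each factor is $1-x$ with $0\le x\le9/16$, and so it is at least $e^{-2x}$. Let $\tau=t_s/(2a\kappa'+2u_j(s))$. Then $\tau\le t_s/6\le s$. For $r\ge s-\tau$ we have $t_r\ge t_s/2$, and hence $x\le1/\tau$. Thus $\pi_l\ge e^{-2}$ whenever $s-1-l\le\tau$, which holds for at least $\tau$ indices $l$. As $\alpha_l\ge\alpha_s$,
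\begin{equation}\label{eq:pi}
\sum_{l<s}\alpha_l\pi_l(\kappa',j)\ge\frac c{\mu(\kappa'+u_j(s))},\qquad
\sum_{l<s}\alpha_l^2\pi_l(\kappa',j)^2\ge\frac c{\mu^2t_s(\kappa'+u_j(s))}.
\end{equation}
Independence of the graphs gives $\E\hat{\mb y}^j(s)=-\sqrt{\gamma_j}\sum_l\alpha_l\pi_l(\kappa_j',j)\,\mb q_j$. This proves the first claim.

For the second, let $\mb P_l$ be the time-ordered product of $\mb W_r-\alpha_r\mu\kappa_1'\mb I$ over $l<r<s$. Given the graphs, $\hat y_{i1}(s)$ is a centered Gaussian variable with standard deviation
\[
\sigma\Big(\sum_{l<s}\alpha_l^2\,\|\text{row $i$ of }\mb P_l\|^2\Big)^{1/2}.
\]
This is a convex function of $(\mb P_l)_l$. By Jensen's inequality, its expectation is at least its value at $\E\mb P_l=\sum_n\pi_l(\kappa_1',n)\mb q_n\mb q_n^\top$. That value is $\sigma\big(\sum_nq_n(i)^2\sum_l\alpha_l^2\pi_l(\kappa_1',n)^2\big)^{1/2}$, and \eqref{eq:pi} completes the proof.
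\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

\emph{Part (a)} follows from Lemmas~\ref{lem:het} and~\ref{lem:noise}.

\emph{Part (b).} Take $f_i(x)=\mu x^2/2$ on $\R$, no noise, and $\mb x(0)=D\mb 1$. By \eqref{eq:rho},
\begin{equation}\label{eq:init}
\mathcal R(k)\ge cD^2(k_0/t_k)^{2a}.
\end{equation}
Next take \eqref{eq:quad} with all $\kappa_j'=1$. Summing the bounds of Lemma~\ref{lem:test} over nodes and coordinates shows that $\mathcal R(k)$ is at least $c$ times the remaining part of $\Phi_1(k)$. The average of the two bounds proves (b).

\emph{Part (c).} By (b), we may assume $\kappa\ge7$. Fix $k\ge k_0$, and write $t=t_k$ and $\Psi=(S(k)+G(k))/N$. By \eqref{eq:init}, it suffices to find an instance with $\mathrm{MSE}(k)\ge c\Psi$. We may assume $\Psi>0$.

\emph{Step 1: the eigenvectors.} Put $Z_i=\sum_j(S_j(k)+G_j(k))\,q_j(i)^2$. In each eigenspace of $\Lbar$ on $\mb 1^\perp$, draw a uniformly random orthonormal basis. By transitivity, the projection onto such an eigenspace has constant diagonal. The moments of a uniform point on a sphere then give $\E q_j(i)^2=1/N$ and $\E q_j(i)^4\le3/N^2$, and both also hold for $j=1$. Hence $\E Z_i=\Psi$ and $\E Z_i^2\le3\Psi^2$. By H\"older's inequality, $\E\sqrt{Z_i}\ge(\E Z_i)^{3/2}(\E Z_i^2)^{-1/2}\ge\sqrt{\Psi/3}$. We can therefore fix a basis with
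\begin{equation}\label{eq:flat}
\frac1N\sum_i\sqrt{Z_i}\ge\sqrt{\Psi/3}.
\end{equation}

\emph{Step 2: the costs.} Let $\kappa_1=\kappa/7$, and let $\kappa_j=\min\{\kappa/7,\,1+u_j(k)\}$ for $j\ge2$. For $(\xi,y)\in\R\times\R^N$, put $Y=(\sqrt{\kappa_j}\,y_j)_{j=1}^N$ and $w=(\xi,Y)$. Given $\epsilon>0$ and $\vartheta\in(0,1]$, define
\[
\varrho=\sqrt{\|w\|^2+\epsilon^2},\qquad\varphi(w)=\xi\,(\varrho-\epsilon),\qquad
f_i(\xi,y)=\mu\big(2\|w\|^2-\vartheta\varphi(w)\big)+\sum_j\sqrt{\gamma_j}\,q_j(i)\,y_j .
\]
With $e$ the unit vector in the direction $\xi$,
\[
\nabla^2\varphi=\frac{ew^\top+we^\top}\varrho+\frac\xi\varrho\Big(\mb I-\frac{ww^\top}{\varrho^2}\Big).
\]
This matrix has spectral norm at most $3$. So the Hessian of $f_i$ in the variable $w$ lies between $\mu\mb I$ and $7\mu\mb I$. Since $1\le\kappa_j\le\kappa/7$, Assumption~\ref{as:f} holds in the variable $(\xi,y)$. As $\nabla\varphi(0)=0$, the solution is $0$ and the profile is $(\gamma_j)$. Moreover,
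\begin{equation}\label{eq:phi}
\partial_\xi\varphi=\varrho-\epsilon+\xi^2/\varrho\ge\max\{0,\|Y\|-\epsilon\},\qquad
\|\nabla_Y\varphi\|=|\xi|\,\|Y\|/\varrho\le|\xi| .
\end{equation}
Run \eqref{eq:alg} from $0$, with the noise of Subsection~3.4 in the coordinate $y_1$. Denote the values of $\xi$, $Y$ and $w$ at node $i$ by $\xi_i(s)$, $\mb Y_i(s)$ and $w_i(s)$. Let $\hat{\mb y}$ be the trajectory for \eqref{eq:quad} with $\kappa_j'=4\kappa_j$ and the same graphs and noises. Put $\hat{\mb Y}^j=\sqrt{\kappa_j}\,\hat{\mb y}^j$.

\emph{Step 3: $\hat{\mb Y}$ is large.} Let $\mathcal I=\{s:k/2\le s<k\}$. Then $|\mathcal I|\ge t/5$, and $t_s\ge t/2$ on $\mathcal I$. For $j\ge2$, the choice of $\kappa_j$ gives
\[
\frac{\kappa_j}{(4\kappa_j+u_j(k))^2}\ge\frac{c\,\min\{\kappa,1+u_j(k)\}}{(1+u_j(k))^2}\ge\frac c{(1+u_j(k))(1+u_j(k)/\kappa)} .
\]
Also $\kappa_1/(4\kappa_1+u_n(k))\ge c/(1+u_n(k)/\kappa)$ for every $n$. Now $\E\|\hat{\mb Y}_i\|$ is at least $\|\E\hat{\mb Y}_i\|$ and at least $\E|\hat Y_{i1}|$. Since $u_j(s)\le u_j(k)$ and $t_s\le t$, Lemma~\ref{lem:test} yields $\E\|\hat{\mb Y}_i(s)\|\ge c\sqrt{Z_i}$ on $\mathcal I$. By \eqref{eq:flat},
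\begin{equation}\label{eq:large}
\frac1N\sum_i\E\|\hat{\mb Y}_i(s)\|\ge c\sqrt\Psi,\qquad s\in\mathcal I .
\end{equation}

\emph{Step 4: $\mb Y$ is close to $\hat{\mb Y}$.} Let $\Del=\mb Y-\hat{\mb Y}$ and $\theta_j(s)=4a\kappa_j/t_s\le1/16$. Let $\mb b(s)$ be the matrix with rows $\nabla_Y\varphi(w_i(s))$. Subtracting the two recursions gives
\[
\Del^j(s+1)=(\mb W_s-\theta_j(s)\mb I)\Del^j(s)+\theta_j(s)\,\tfrac\vartheta4\,\mb b^j(s),\qquad\Del^j(0)=0 .
\]
The matrix in parentheses has spectral norm at most $1-\theta_j(s)$. By convexity of the square,
\[
\|\Del^j(s+1)\|^2\le(1-\theta_j(s))\|\Del^j(s)\|^2+\theta_j(s)\tfrac{\vartheta^2}{16}\|\mb b^j(s)\|^2 .
\]
Multiply by $t_{s+1}^3$, use $(t_s/t_{s+1})^3\ge1-3/t_s\ge1-\theta_j(s)/2$, and sum over $s<k$. After telescoping,
\[
\sum_{s<k}t_{s+1}^3\theta_j(s)\|\Del^j(s)\|^2\le\frac{\vartheta^2}8\sum_{s<k}t_{s+1}^3\theta_j(s)\|\mb b^j(s)\|^2 .
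\]
Cancel the factor $4a\kappa_j$, use $t_s^2\le t_{s+1}^3/t_s\le2t_s^2$, and sum over $j$. With \eqref{eq:phi}, this gives
\[
\sum_{s<k}t_s^2\,\E\|\Del(s)\|^2\le\vartheta^2\sum_{s<k}t_s^2\sum_i\E\,\xi_i(s)^2 .
\]
Part (a), applied to this instance with $D=0$, and \eqref{eq:slow} give $\sum_i\E\xi_i(s)^2\le CN(t/t_s)^2\Psi$. The constant does not depend on $\vartheta$ or $\epsilon$. So the right-hand side above is at most $C\vartheta^2t^3N\Psi$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:close}
\frac1{N|\mathcal I|}\sum_{s\in\mathcal I}\sum_i\E\|\Del_i(s)\|\le C\vartheta\sqrt\Psi .
\end{equation}

\emph{Step 5: the common bias.} Consensus steps preserve $\bar\xi=\frac1N\sum_i\xi_i$. Thus
\[
\bar\xi(s+1)=\Big(1-\frac{4a}{t_s}\Big)\bar\xi(s)+\frac{a\vartheta}{t_s}\cdot\frac1N\sum_i\partial_\xi\varphi(w_i(s)),\qquad\bar\xi(0)=0 .
\]
The forcing terms are nonnegative by \eqref{eq:phi}. The factors $1-4a/t_s$ lie in $[1/2,1]$, and their product over $\mathcal I$ is at least $c$. Keeping only the times in $\mathcal I$, and using \eqref{eq:phi}, \eqref{eq:large} and \eqref{eq:close}, we obtain
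\[
\E\bar\xi(k)\ge\frac{c\,\vartheta}{N|\mathcal I|}\sum_{s\in\mathcal I}\sum_i\E\,\partial_\xi\varphi(w_i(s))
\ge c\,\vartheta\big((c'-C\vartheta)\sqrt\Psi-\epsilon\big),
\]
where $c'$ is the constant in \eqref{eq:large}. Choose $\vartheta=\min\{1,c'/(2C)\}$ and $\epsilon=c'\sqrt\Psi/4$. Then $\mathrm{MSE}(k)\ge(\E\bar\xi(k))^2\ge c\Psi$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:size}}

Since $\kappa$ is fixed, $\mathcal R(k)$ and $\Phi_1(k)$ are of the same order for $k\geq k_0$, uniformly over the family. The initial and noise terms of $\Phi_1(k)$ are always $O(1/k)$. The remaining term is $\gamma\mu^{-2}Q(t_k\beta_k)$, where
\[
Q(s)=\frac1N\sum_{j\ge2}\frac1{(1+s\lambda_j)^2}=\int_0^\infty\frac{2s\,n(x)}{(1+sx)^3}\,dx .
\]
Here $t_k\beta_k$ is a fixed multiple of $t_k^{1-\nu}$. As $\lambda_j\le1/(2\beta_0)$, the term is at least of order $k^{-2(1-\nu)}$. This proves (iii).

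Let $\nu\le1/2$ and $q=1/(1-\nu)$. The function $Q$ is nonincreasing and at most $1$. So the uniform $O(1/k)$ rate is equivalent to boundedness of $s^qQ(s)$ over the family and over $s>0$. For $q<2$, necessity in (i) follows from $n(1/s)\le4Q(s)$. Sufficiency follows from the integral formula, because $\int_0^\infty y^q(1+y)^{-3}dy<\infty$. For $q=2$, the quantity $s^2Q(s)$ increases to $\frac1N\sum_{j\ge2}\lambda_j^{-2}$ as $s\to\infty$, which gives (ii). \hfill$\square$

\section{Examples}

\textbf{Link failures}. Suppose that each link of a fixed graph is available with probability $p$. Then $\Lbar$ is $p$ times the Laplacian of the graph, whether the links fail independently, in groups, or all together. The formula \eqref{eq:Phi} is the same in all these cases. It equals the formula for the reliable graph with weight $p\beta_k$. Failures leave its centralized term unchanged, and multiply the other noise terms by at most $1/p$ and the heterogeneity terms by at most $1/p^2$. This is consistent with the mild effect of failures observed in \cite{JBSK}.

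\textbf{Tori}. Fix $d$ and $p>0$, and consider the $d$-dimensional tori of all sizes with failures as above. Their eigenvalues are $4p\sum_{r=1}^d\sin^2(\pi n_r/\ell)$, where $\ell$ is the side length and $0\le n_r<\ell$. Hence $n(x)=O(x^{d/2})$ uniformly, and for small $x$ this order is attained as $\ell\to\infty$. For an isotropic profile, Corollary~\ref{cor:size} gives the exponents $\nu$ for which the $O(1/k)$ rate is uniform in $N$:
\[
\begin{array}{c|ccccc}
d&1&2&3&4&\ge5\\\hline
\nu&\text{none}&\{0\}&[0,1/3]&[0,1/2)&[0,1/2]
\end{array}
\]
On any one torus, all $\nu\in[0,1/2]$ give the rate $O(1/k)$, as in \cite{JBSK}. On two-dimensional tori of growing size, only constant weights retain it.

\textbf{Time to centralized performance}. Let $\nu=0$, $D=0$, $\sigma>0$ and $\lambda_2>0$. Then
\[
\Phi_\kappa(k)\le\frac{\sigma^2}{N\mu^2t_k}\Big(1+\frac{k^\star}{t_k}\Big),\qquad
k^\star=\kappa\sum_{j\ge2}\Big(\frac1{\beta_0\lambda_j}+\frac{\gamma_j}{\sigma^2\beta_0^2\lambda_j^2}\Big).
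\]
The two sides agree within a factor $4$ once $t_k\beta_0\lambda_2\ge\kappa$. Consider a ring with $\beta_0=1/8$ and $\zeta=\sigma$, to which Theorem~\ref{thm}(c) applies. There $k^\star$ is of order $\kappa N^5/p^2$ for the rank-one profile, and of order $\kappa N^4/p^2$ for the isotropic one.

\textbf{Averaging over the nodes is necessary}. The error at a single node, for given costs, is not controlled by the mean network. Take a star with $N-1\ge2$ leaves, in which one uniformly chosen link is active at each iteration. Let $\beta_k\equiv1/4$, $L=\mu$ and $\sigma=c_v=0$. Use the costs \eqref{eq:quad} with $\gamma_j=\gamma$ for $j\ge2$, and start at $0$. Let $k\ge k_0$ and $t_k\le N-1$.

The eigenvalue $1/(N-1)$ of $\Lbar$ has multiplicity $N-2$. Its eigenvectors vanish at the hub and sum to zero over the leaves. On the static mean network, the hub therefore sees only the mode $\lambda_N=N/(N-1)$. The bound on $h_N$ in the proof of Lemma~\ref{lem:z} shows that its squared error is at most $C\gamma/(\mu^2t_k^2)$.

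On the random network, the conditional variance of the hub's next iterate is $1/16$ times the empirical variance of the leaves' iterates. By Jensen's inequality and \eqref{eq:pi}, applied to the $N-2$ slow modes, the expectation of the latter is at least $c\gamma/\mu^2$. The errors at the hub on the two networks thus differ by a factor of order at least $t_k^2$, which reaches order $N^2$.

\section{Conclusion}

For smooth strongly convex costs and noises that are uncorrelated across nodes, we expressed the worst-case node-averaged MSE of distributed stochastic gradient through the spectra of the mean Laplacian and of the heterogeneity Gram matrix. The expression applies to every i.i.d.\ undirected network under the schedule \eqref{eq:steps}. For $k\geq k_0$, it is exact up to constants depending on $a$ when the mean network is vertex transitive. For other networks our upper and lower bounds can differ by a factor of order $\kappa$. We do not know whether this factor can be removed from Corollary~\ref{cor:mean} in general.

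\end{document}
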